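\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{{\bm\beta}}
\newcommand{\hb}{{\hat{\bm\beta}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathrm{E}}

\title{\bf An Elementary Proof of Yang's Limit Theorem for Residuals with
Semicontinuous Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcomes such as insurance losses and medical costs combine an atom at zero with a
continuous positive part, and the atom distorts the usual regression residuals.
\citet{yang2024} corrected the distortion by a second probability integral
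transform, and found the limiting distribution of the difference between the
resulting residual and a uniformly distributed model error. That proof rests on a
functional central limit theorem for a Donsker class. We give a short proof whose
only limit theorem is the univariate central limit theorem. The fitted indicator is
placed between two members of a small nonrandom list, and one variance bound
controls the whole list. The argument does not need the probability of zero to be a
monotone function of a linear predictor, and it covers residuals at fixed points, at
new observations, and at observations in the sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

A semicontinuous outcome equals zero with positive probability and is otherwise
continuously distributed on the positive half-line. A policyholder's annual claims
and a patient's annual spending are typical examples. Regression models for such
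data include two-part models \citep{duan1983}, Tweedie models
\citep{jorgensen1994}, and Tobit models \citep{tobin1958}.

For a continuous outcome, a fitted model can be checked by evaluating its
distribution function at each observation and comparing the results with the uniform
distribution \citep{cox1968}. An atom at zero invalidates this comparison.
\citet{dunn1996} restore uniformity by randomization, whereas \citet{yang2024} does
so by applying a second, estimated, probability integral transform. The main theorem
of the latter paper states that this residual differs from its ideal version by a
term of order $n^{-1/2}$, and identifies the limit of that term.

The difficulty in the theorem is that the residual averages indicators, which are
discontinuous in a parameter estimated from the same data. \citet{yang2024} handles
this through a Donsker class indexed by the parameter and a threshold. The proof
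applies the continuous mapping theorem in a space of bounded functions, and then
combines asymptotic tightness with a three-term estimate of an $L^2$ distance. The
Donsker property is justified by taking the probability of zero to be a monotone
function of a linear predictor.

There is an older approach to estimated parameters, which cuts an
$n^{-1/2}$-neighborhood of the true value into finitely many cells; see
\citet{sukhatme1958}, \citet{bickel1975}, and \citet{randles1982}. The work closest
to ours is that of \citet{vw2007}. Their Theorem~2.3 turns this idea into a general
criterion with three conditions, proved by compactness and a diagonal argument. Their
Section~3.3 bounds monotone functions by shifted copies, and verifies the criterion
uniformly in the threshold with the help of an entropy bound. We owe both the cells
and the shifts to this literature, although we invoke none of its theorems.

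In this article, we show that a reduced form of this approach proves all of Yang's
theorem. We treat the estimated threshold as part of the indicator, so that no
uniformity in the threshold is needed. We then use one explicit grid whose size is a
power of $\log n$. The random error at each grid point is of order $n^{-1/4}$, up to
a logarithmic factor, so these errors can simply be added. No entropy bound, chaining
argument, or weak convergence of processes is involved.

Section~\ref{sec:resid} recalls the residuals, and Section~\ref{sec:theo} states the
theorem. Section~\ref{sec:concl} concludes. The appendix contains the assumptions and
the complete proof.

\section{Residuals for Regression Models with Semicontinuous Outcomes}
\label{sec:resid}

Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be independent covariate--outcome pairs with common
distribution $P$. For $\be\in B\subset\mathbb{R}^d$, the model specifies a
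conditional distribution function $F(y|\x,\be)$ on $[0,\infty)$ whose only atom is at
zero and has mass $p_0(\x,\be)$. The model is correctly specified with true parameter
$\be_0$, and $\hb\in B$ denotes the maximum likelihood estimator. Define
\[
H_{\be}(s)=s\Pr\left(p_0(\X_1,\be)\le s\right),\qquad
\hat H_{\be}(s)=\frac{s}{n}\sum_{i=1}^n 1\left(p_0(\X_i,\be)\le s\right).
\]

To see where these functions come from, let $(\X,Y)\sim P$ and $0<s<1$. Given
$\X=\x$, the event $F(Y|\X,\be_0)\le s$ has probability $s$ if $p_0(\x,\be_0)\le s$,
and probability zero otherwise. Hence $F(Y|\X,\be_0)$ has distribution function
$H_{\be_0}$. When $p_0(\X,\be_0)$ has a density, this function is continuous, and the
\emph{model error} $H_{\be_0}(F(Y|\X,\be_0))$ is uniformly distributed. The
\emph{residual} of \citet{yang2024} is its estimate $\hat H_{\hb}(F(Y|\X,\hb))$.

\subsection{Theoretical Properties}\label{sec:theo}

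The theorem concerns the scaled difference
\[
\Delta_n(\x,y)=\sqrt n\left[\hat H_{\hb}\left(F(y|\x,\hb)\right)
-H_{\be_0}\left(F(y|\x,\be_0)\right)\right].
\]
We write $Pf=\int f\,dP$, $\Pn f=n^{-1}\sum_{i=1}^n f(\X_i,Y_i)$, and
$\G_nf=\sqrt n(\Pn f-Pf)$. Any random index of $f$ is held fixed in the integral
$Pf$. Let $\G$ be a $P$-Brownian bridge, so that $\G f$ is normal with mean zero and
variance $Pf^2-(Pf)^2$. The score at $\be_0$ is $\dot l_{\be_0}$, and
$I(\be_0)=P(\dot l_{\be_0}\dot l_{\be_0}^\top)$ is the Fisher information.

\begin{theorem}\label{thm}
Suppose that the model is correctly specified and that
Assumptions~\ref{as:mle}--\ref{as:diff} of the appendix hold. For $(\x,y)$ in the
sample space, put
\begin{align*}
h_{\x,y}(\bu,v)={}&F(y|\x,\be_0)\,1\left(p_0(\bu,\be_0)\le F(y|\x,\be_0)\right)\\
&+\left.\frac{\partial H_{\be}\left(F(y|\x,\be)\right)}{\partial\be^\top}
\right|_{\be=\be_0}[I(\be_0)]^{-1}\dot l_{\be_0}(\bu,v).
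\end{align*}
Then $\Delta_n(\x,y)=\G_nh_{\x,y}+o_p(1)$, and $\Delta_n(\x,y)$ converges in
distribution to $\G h_{\x,y}$.

Both conclusions also hold at a random point $(\X,Y)$ that is either independent of
the sample or equal to $(\X_j,Y_j)$ for a fixed $j$. The limit is then
$\G h_{\X,Y}$, with $\G$ independent of $(\X,Y)$.
\end{theorem}

This is Theorem~2.1 of \citet{yang2024}, in the numbering of the arXiv version. (The
$\be$ printed inside the indicator there stands for $\be_0$.) The original is stated
at a random point and proved at a fixed one, so we treat both. The first term of
$h_{\x,y}$ comes from averaging over the observed covariates, and the second from
fitting the parameter.

\section{Conclusions}\label{sec:concl}

The limit theorem for Yang's residuals follows from an ordering of indicators, one
variance bound, a first-order expansion, and the univariate central limit theorem.
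The form of $p_0$ plays no role beyond the stated assumptions, so the monotone
linear-predictor structure used in the original proof can be dropped. The likelihood
enters only at the last step: the expansion \eqref{eq:expansion} in the appendix is
valid for every $\sqrt n$-consistent estimator.

\appendix

\section{Proofs}\label{sec:proof}

We use the maximum norm $|\cdot|$ on $\mathbb{R}^d$. The choice of norm affects only
the value of the constant $\alpha_1$ below.

\begin{assumption}\label{as:mle}
The estimator is asymptotically efficient: $P\dot l_{\be_0}=0$, the matrix
$I(\be_0)$ is finite and nonsingular, and
\[
\sqrt n(\hb-\be_0)=[I(\be_0)]^{-1}\G_n\dot l_{\be_0}+o_p(1)
\ \xrightarrow{d}\ N\left(0,[I(\be_0)]^{-1}\right).
\]
\end{assumption}

\begin{assumption}\label{as:dens}
For $\be\in B$ near $\be_0$, the variable $p_0(\X_1,\be)$ has a density bounded by a
constant $K$.
\end{assumption}

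\begin{assumption}\label{as:lip}
The maps $\be\mapsto p_0(\x,\be)$ and $\be\mapsto F(y|\x,\be)$ are Lipschitz on $B$,
with a constant $\alpha_1$ that does not depend on $(\x,y)$.
\end{assumption}

\begin{assumption}\label{as:diff}
For each $(\x,y)$, the map $\be\mapsto H_{\be}(F(y|\x,\be))$ is differentiable on
$B$.
\end{assumption}

These are the four assumptions of \citet{yang2024}, written in the form in which that
paper uses them. Its first assumption displays only the normal limit, but its proof
of the theorem takes that assumption to mean the linear representation above. Its
second assumption does not name the bound, but the proof of its Lemma~A.2 applies the
bound at $\hb$ with a fixed constant, so $K$ does not depend on $\be$. Its fourth
assumption also requires bounded derivatives, which we do not need.

Fix $(\x,y)$ and write
\[
s(\be)=F(y|\x,\be),\qquad R(\be)=H_{\be}(s(\be)),\qquad
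J_{\be,t}(\bu)=1\left(p_0(\bu,\be)-s(\be)\le 2\alpha_1t\right),
\]
where $t$ is real. Since $\hat H_{\be}(s(\be))=s(\be)\Pn J_{\be,0}$ and
$R(\be)=s(\be)PJ_{\be,0}$, we have the exact decomposition
\begin{equation}\label{eq:decomp}
\Delta_n(\x,y)=s(\hb)\,\G_nJ_{\hb,0}+\sqrt n\left[R(\hb)-R(\be_0)\right].
\end{equation}
We need two facts about the indicators. By Assumption~\ref{as:lip}, the function
$p_0(\bu,\be)-s(\be)$ is $2\alpha_1$-Lipschitz in $\be$, so
\begin{equation}\label{eq:order}
J_{\be,t}\le J_{\be',t'}\qquad\text{whenever } |\be-\be'|\le t'-t.
\end{equation}
By Assumption~\ref{as:dens}, with $C=4\alpha_1K$,
\begin{equation}\label{eq:width}
P(J_{\be,t}-J_{\be,-t})\le Ct\qquad\text{for $t\ge0$ and $\be$ near $\be_0$.}
\end{equation}

\begin{lemma}\label{lem}
Let $D_n(\be,t)=\G_n(J_{\be,t}-J_{\be_0,0})$. If Assumptions~\ref{as:dens}
and~\ref{as:lip} hold and $\hb-\be_0=O_p(n^{-1/2})$, then $D_n(\hb,0)=o_p(1)$.
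\end{lemma}

\begin{proof}
Take $n$ large, and put $m=\lceil\log n\rceil$, $r=m/\sqrt n$, and
$\delta=1/(m\sqrt n)$. Cut the cube $\{|\be-\be_0|\le r\}$ into $(2m^2)^d$ cubes of
side $\delta$. From each small cube that meets $B$, choose a nonrandom point of $B$,
and call the set of chosen points $T$.

With probability tending to one, $|\hb-\be_0|\le r$. On this event some $\bb\in T$ is
within $\delta$ of $\hb$, and \eqref{eq:order} gives
$J_{\bb,-\delta}\le J_{\hb,0}\le J_{\bb,\delta}$. The $\Pn$-means of these three
functions are in the same order, and their $P$-means differ by at most $C\delta$, by
\eqref{eq:width}. As $\sqrt n\,\delta=1/m$, it follows that
\[
D_n(\bb,-\delta)-C/m\le D_n(\hb,0)\le D_n(\bb,\delta)+C/m,
\]
and therefore
\begin{equation}\label{eq:sum}
|D_n(\hb,0)|\le\frac Cm+\sum_{\bb\in T}\sum_{t=\pm\delta}|D_n(\bb,t)|.
\end{equation}

For each $\bb\in T$ and $t=\pm\delta$, both $J_{\bb,t}$ and $J_{\be_0,0}$ lie between
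$J_{\be_0,-2r}$ and $J_{\be_0,2r}$, by \eqref{eq:order} and $\delta\le r$. These
indicators are nonrandom and the observations are independent, so
\begin{equation}\label{eq:var}
\E\left[D_n(\bb,t)^2\right]\le P(J_{\bb,t}-J_{\be_0,0})^2
\le P(J_{\be_0,2r}-J_{\be_0,-2r})\le 2Cr.
\end{equation}
Thus the double sum in \eqref{eq:sum} has expectation at most
\[
2(2m^2)^d\sqrt{2Cr}=O\left(n^{-1/4}(\log n)^{2d+1/2}\right)\to0.
\]
Since $C/m\to0$ as well, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Fixed point.} By Assumption~\ref{as:mle}, $\hb-\be_0=O_p(n^{-1/2})$.
Lemma~\ref{lem} gives $\G_nJ_{\hb,0}=\G_nJ_{\be_0,0}+o_p(1)$, where
$\G_nJ_{\be_0,0}$ has second moment at most one. Also,
$|s(\hb)-s(\be_0)|\le\alpha_1|\hb-\be_0|=o_p(1)$. Let $\dot R$ be the derivative of
$R$ at $\be_0$, as a row vector. Expanding $R$ to first order in \eqref{eq:decomp},
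we obtain
\begin{equation}\label{eq:expansion}
\Delta_n(\x,y)=s(\be_0)\,\G_nJ_{\be_0,0}+\dot R\,\sqrt n(\hb-\be_0)+o_p(1).
\end{equation}
By Assumption~\ref{as:mle}, the right side is $\G_nh_{\x,y}+o_p(1)$. Since
$Ph_{\x,y}^2<\infty$, the central limit theorem gives the limit $\G h_{\x,y}$.

\emph{Random point.} We repeat these steps with $(\X,Y)$ in place of $(\x,y)$.
Neither $T$ nor $C$ depends on the point, and \eqref{eq:sum} still holds on the event
$|\hb-\be_0|\le r$. Conditioning on $(\X,Y)$ fixes the indicators and at most one
observation, and leaves the other observations independent with distribution $P$.
The fixed observation adds at most $4/n$ to the bound \eqref{eq:var}, and the second
moment of $\G_nJ_{\be_0,0}$ is still at most one. Taking expectations, we see that
Lemma~\ref{lem} and the treatment of the first term of \eqref{eq:decomp} remain
valid.

For the second term, the remainder in the expansion of $R$ is at most
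$\omega(\eta)|\hb-\be_0|$ on the event $|\hb-\be_0|\le\eta$, where
\[
\omega(\eta)=\sup_{\be\in B,\ 0<|\be-\be_0|\le\eta}
\frac{|R(\be)-R(\be_0)-\dot R\,(\be-\be_0)|}{|\be-\be_0|}.
\]
Both $\dot R$ and $\omega(\eta)$ are functions of $(\X,Y)$ that do not depend on $n$,
and the supremum is measurable because $R$ is continuous. By
Assumption~\ref{as:diff}, $\omega(\eta)\to0$ pointwise, hence in probability, as
$\eta\downarrow0$. The remainder is therefore $o_p(n^{-1/2})$, and
$\Delta_n(\X,Y)=\G_nh_{\X,Y}+o_p(1)$ as before.

Finally, given $(\X,Y)=(\x,y)$, the fixed observation, if there is one, contributes
$O(n^{-1/2})$ to $\G_nh_{\x,y}$, and the central limit theorem applies to the others.
The conditional characteristic function of $\G_nh_{\X,Y}$ thus converges to that of
$\G h_{\x,y}$. Integrating over $(\x,y)$ by dominated convergence gives the limit
$\G h_{\X,Y}$, with $\G$ independent of $(\X,Y)$.
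\end{proof}

\end{document}
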